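# An Entropy Law for Supracompetitive Pricing When a Shared AI Model Is Retrained

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared AI model can raise prices because its recommendations to rival sellers are correlated. Cao and Hu (2026) hold the output fidelity behind this correlation fixed and find a level below which competition is safe. But retraining the whole model changes its fidelity. What then determines prices?

We study $N$ symmetric sellers with smooth profits and a continuum of prices. They share the model's latent mode and sample their prices privately. The model is retrained by KL-regularized steps on a concave reward fitted to prices and profits. Conduct is measured from 0 (Nash) to 1 (monopoly).

Our main result is an entropy balance. It assumes a Gaussian initial price distribution, quadratic rewards of fixed curvature, and bounded, translation-invariant sampling noise. Conduct, accumulated against the logarithm of price precision, equals the entropy that retraining removes from the shared mode. The expected error is bounded uniformly in the horizon, the batch size and the noise law. Average conduct on this scale therefore tends to $1-d$ whenever the private noise has a Rényi information dimension $d$.

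For smooth, strongly concave rewards, we prove almost-sure convergence in the leading translation-invariant cases. Noise with a density, however small, yields the Nash price. Discrete noise, however large, yields the monopoly price. If each binary digit of the price, in a randomized unit, follows the mode with probability $\rho$, conduct converges to the Shannon capacity $1-H_2(\rho)$. None of these levels of conduct depends on $N$. Every initial correlation in $(0,1)$ is compatible with every limit between Nash and monopoly, so in this setting no positive cap on initial fidelity guarantees competition.

## 1. Introduction

Competition authorities increasingly face markets in which rivals obtain their prices from the same software. When that software is a generative model, one remedy is attractive because it is easy to administer: measure how closely the recommendations to different sellers agree, and require more randomness if they agree too closely.

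Cao and Hu (2026) give this remedy a theoretical basis. In their duopoly, a shared model draws a latent mode, high or low, and each seller's price matches the mode with probability $\rho$, the *output fidelity*. The model learns from profits how often to draw each mode. Below a critical fidelity, it always learns to compete.

Their analysis keeps $\rho$ fixed during learning. Outcome-based fine-tuning has no such restriction. It reweights entire generations, including the step from the shared reasoning to the final answer, so fidelity is itself a product of training. This raises the question we address: if a shared model is retrained as a whole, which of its properties determines whether sellers end up competing?

In our setting, the initial correlation does not. Suppose each mode offers a long list of candidate prices, from which sellers sample independently. At first their prices are nearly uncorrelated. Retraining then concentrates the model on a narrow price window. Once the window is narrow enough, a typical surviving mode has only one candidate inside it, and every seller receives that candidate. All remaining price variation is common. The data then show what happens when the whole industry raises its price, and the model learns the monopoly price.

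**Model.** We consider $N\ge2$ symmetric sellers with smooth profits and a continuum of prices. A model is a joint distribution of a shared mode and a price, with a smooth, strongly log-concave price distribution. After each batch of $b\ge1$ rounds, the provider estimates marginal profit and forms a smooth, strongly concave reward. It then takes a step regularized by Kullback–Leibler (KL) divergence. The provider never uses the mode or the identity of a seller's rivals. We call the model *translation invariant* if its sampling noise has the same structure at every price level.

**Results.** We first prove a finite-horizon law for translation-invariant models with Gaussian prices and quadratic rewards of fixed curvature (Theorem 1):
$$
\sum_{\text{updates}}(\text{conduct})\times(\text{entropy removed from the price})=\text{entropy removed from the shared mode}+O(1).
$$
Up to bounded errors, this fixes two lifetime budgets. The budget of supracompetitive conduct is the mutual information between mode and price in the pretrained model. The budget of competition is the entropy of the private noise at scales finer than the initial price dispersion. If that noise supplies $d$ bits for each additional bit of price precision, average conduct tends to $1-d$.

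We then allow general concave rewards and identify the almost-sure limit for four classes of models (Theorem 2). Two of the classes need no translation invariance. Another applies the channel of Cao and Hu to each binary digit of the price, in a randomized unit. Its limiting conduct is $1-H_2(\rho)$, where $H_2$ is binary entropy. This is positive for every $\rho>1/2$ and every number of sellers.

Finally, we show that a bounded number of recommendations from the pretrained model cannot certify competition (Proposition 2). We also give two changes that do restore it: continuous noise inside the model and, under an entropy condition, a corrected estimator.

## 2. Literature Review

Three lines of research bear on this paper.

**Algorithmic monoculture.** Kleinberg and Raghavan (2021) show that a common algorithm can lower the quality of collective decisions. From Cao and Hu (2026) we take the shared mode, the conditionally independent outputs, and exponential-weights learning from pooled profits. Han et al. (2027) add buyers who optimize prompts to that model, with fidelity still fixed. Xu et al. (2026) measure the correlation between deployments of one language model and propose sampling temperature as a possible remedy. Our model does not nest that of Cao and Hu, since we use a continuum of prices and retrain modes and outputs together. Their threshold remains valid in their setting.

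**Correlated experimentation.** Sellers that omit rivals' prices can learn supracompetitive prices when their experiments are correlated (Cooper et al. 2015, Hansen et al. 2021, Banchio and Mantegazza 2022). Light and Wang (2026) prove convergence to a conjectural-variations equilibrium determined by a given design of experiments. Lemma 2 below is a version of that mechanism. Baek et al. (2026) show that correlation can arise endogenously among separate least-squares learners. They interpret it as a conduct parameter, and their limits depend on the initial exploration. We identify a quantity that retraining preserves and that determines the limiting conduct from any admissible initial price distribution.

**Regularized learning and information theory.** The solution of the KL-regularized step is classical and underlies much of the theory of language-model fine-tuning (Korbak et al. 2022, Rafailov et al. 2023). Abdolmaleki et al. (2015) combine it with quadratic surrogate rewards. Information dimension is due to Rényi (1959). Lemma 3 is a conditional form of de Bruijn's identity (Stam 1959) and its non-Gaussian extension (Guo et al. 2005). Wu and Verdú (2011) relate information dimension to estimation error at high precision. Proposition 1(iii) is a version of their theorem on mixed distributions, and the periodicity they find for self-similar distributions suggests the randomized unit in Proposition 1(iv). We include proofs because we need uniform versions. To our knowledge, the link between these quantities and market conduct is new.

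## 3. Model

**The pricing game.** There are $N\ge2$ sellers. Seller $i$ has expected profit $u(p_i,p_{-i})$, where $u:\mathbb R^N\to\mathbb R$ is bounded, measurable and symmetric in the rivals' prices. Boundedness holds for standard demand systems when recommendations are clipped to a feasible range. Realized profits $\Pi_i$ are bounded by a constant. Given the past and the model's current draws, $\Pi_i$ has mean $u(P_i,P_{-i})$.

Fix an interval $\mathcal P=[\underline p,\overline p]$, and let $u$ be $C^2$ near the common prices $\{(p,\dots,p):p\in\mathcal P\}$. Define
$$
\alpha(p)=\partial_1u(p,\dots,p),\qquad \beta(p)=\sum_{j\ge2}\partial_ju(p,\dots,p),\qquad \phi(p)=-\frac{\alpha(p)}{\beta(p)}.
$$
We assume that $\beta>0$ on $\mathcal P$, that $\phi$ is strictly increasing there, and that $\phi(\underline p)<0$ and $\phi(\overline p)>1$. Linear and logit demand with substitutes satisfy these conditions on a suitable interval.

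**Definition 1 (Conduct).** The *conduct* at price $p$ is $\phi(p)$, and $p^*(\kappa)=\phi^{-1}(\kappa)$ is the price with conduct $\kappa$. The *Nash price* is $p^N=p^*(0)$, and the *monopoly price* is $p^M=p^*(1)$.

Thus $p^*(\kappa)$ solves the first-order condition $\alpha+\kappa\beta=0$ of sellers who put weight $\kappa$ on each rival's profit.

**Shared AI model.** A model is a joint law $\nu$ of a mode $M$, valued in a Polish space, and a price $P\in\mathbb R$. In each round one mode is drawn. The sellers then post independent draws $P_1,\dots,P_N$ from $\nu(\cdot\mid M)$. We factor the model as
$$
\nu(dM,dp)=\pi(p)\,dp\;A(dM\mid p).
$$
We call the price density $\pi=e^{-V}$ the *propensity* and the kernel $A$ the *architecture*. The kernel gives the law of the mode conditional on the price.

An architecture is *translation invariant* if
$$
M=(Z,L),\qquad L=P-\xi,
$$
where $(Z,\xi)$ is independent of $P$ and $\xi$ is bounded. Let $G_z$ be the law of $\xi$ given $Z=z$. In the order of generation, the mode supplies an anchor $L$ and a distribution $G_Z$ of offsets. Each seller privately draws an offset $y$ with probability proportional to $\pi(L+y)\,G_Z(dy)$ and posts $L+y$. We call $\xi$ the *private noise*. If $G_Z$ has $k$ atoms, sellers sample from a shared shortlist, as in top-$k$ decoding.

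A propensity is *$(K,\sigma)$-regular* if $V$ is $C^2$, its minimizer $m$ lies in $\mathcal P$, and $1/K\le\sigma^2V''\le K$ on $\mathbb R$. We call $m$ the *peak*. The model's *fidelity* is
$$
\kappa(\pi)=\mathbb E\big[V'(P_1)\,P_2\big]. \tag{1}
$$
It equals 0 when the sellers' prices are independent and 1 when they coincide. For a Gaussian propensity it is their correlation.

**Preference update mechanism.** Given a reward $r_n$ on prices, the provider chooses
$$
\nu_{n+1}=\arg\max_\nu\Big\{\mathbb E_\nu[r_n(P)]-\gamma_n^{-1}\,\mathrm{KL}(\nu\,\|\,\nu_n)\Big\}. \tag{2}
$$
The step sizes $\gamma_n>0$ are deterministic, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

**Lemma 1 (What Retraining Preserves).** *If $r_n$ is bounded above, then $\pi_{n+1}\propto\pi_ne^{\gamma_nr_n}$, and the architecture is unchanged.*

The law of the price given the mode generally does change, and so does the fidelity.

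**Estimating marginal profit from sellers' feedback.** From $b$ independent rounds under $\nu_n$, the provider computes the score-function estimator
$$
\hat g_n=\frac1{bN}\sum_{t=1}^b\sum_{i=1}^N\Pi_i^{(t)}\,V_n'\big(P_i^{(t)}\big). \tag{3}
$$
This is the continuous-price counterpart of inverse probability weighting. For a Gaussian propensity, its mean is the regression slope of profit on own price.

**Lemma 2 (Measured Marginal Profit).** *If $\pi$ is $(K,\sigma)$-regular with peak $m$, then*
$$
\mathbb E[\Pi_1V'(P_1)]=\beta(m)\big(\kappa(\pi)-\phi(m)\big)+O(\sigma),
$$
*where the constant depends only on the market and $K$.*

Learning therefore pushes conduct toward the current fidelity. The main task is to find where fidelity goes.

**The learning rule.** Let $m_n$ be the peak of $\pi_n$. The provider uses the reward
$$
r_n(p)=\hat g_n\,(p-m_n)-\psi_n(p). \tag{4}
$$
The function $\psi_n\in C^3$ may be fitted to earlier batches in any way, provided that
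$$
\psi_n'(m_n)=0,\qquad \lambda_-\le\psi_n''\le\lambda_+,\qquad |\psi_n'''|\le\lambda_+
$$
for fixed positive constants $\lambda_\pm$. If the new peak would leave $\mathcal P$, the slope $\hat g_n$ is truncated so that the peak stops at the endpoint. We assume that $m_0\in\mathcal P$, that $V_0''$ lies between two positive constants, and that $V_0'''$ is bounded.

The *quadratic benchmark* is the case $\pi_0=\mathcal N(m_0,\sigma_0^2)$ and $\psi_n(p)=\lambda(p-m_n)^2/2$ with $\lambda>0$ fixed. Then $\pi_n=\mathcal N(m_n,\sigma_n^2)$, with $\sigma_{n+1}^{-2}=\sigma_n^{-2}+\lambda\gamma_n$.

## 4. Analysis

We first express fidelity through entropy, and then treat finite horizons, long-run limits and remedies. Logarithms are natural, except in the binary entropy $H_2$, which is in bits.

For a translation-invariant architecture, write $P=m+\sigma X$ and hold the law of $X$ fixed. Define
$$
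h(\sigma)=h(\sigma X-\xi\mid Z),\qquad H_\sigma=H\big(\lfloor\xi/\sigma\rfloor\mid Z\big).
$$
The first is the differential entropy of the anchor given $Z$. Retraining does not change the law of $Z$, so we call it the *entropy of the mode*. The second is the Shannon entropy of the private noise at resolution $\sigma$. The *information dimension* of the private noise is
$$
d=\lim_{\sigma\to0}\frac{H_\sigma}{\log(1/\sigma)},
$$
when the limit exists.

**Lemma 3 (Fidelity and Entropy).** *Let the architecture be translation invariant and the propensity regular, and write $\kappa(\sigma)$ for the fidelity, which does not depend on $m$.*

*(i) $\kappa(\sigma)=dh/d\log\sigma$.*

*(ii) If $X$ is standard normal, then $0\le\kappa\le1$ and $|d\kappa/d\log\sigma|\le12$. Moreover, $|h(\sigma)-\log\sigma-H_\sigma|\le C_0$ for an absolute constant $C_0$.*

### 4.1. Finite-Horizon Regime

In the quadratic benchmark, update $k$ removes entropy $\Delta_k=\log(\sigma_k/\sigma_{k+1})$ from a seller's price.

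**Theorem 1 (Entropy Balance).** *Consider the quadratic benchmark with any translation-invariant architecture and any batch size $b\ge1$. Let*
$$
\Xi=\sup_{n\ge1}\left|\;\sum_{k<n}\Delta_k\,\phi(m_k)-\big[h(\sigma_0)-h(\sigma_n)\big]\right|.
$$
*Then $\mathbb E\,\Xi\le C$. The constant depends only on the market, $\sigma_0$, $\lambda$ and the step sizes. It does not depend on the architecture, $b$ or $m_0$.*

The sum is an economic outcome, generated by demand and random training data. The bracket is computed from the pretrained model and the training schedule, without reference to any market. Demand and the number of sellers enter only through the bounded error.

**Corollary 1 (Two Budgets and the Dimension Law).** *In the setting of Theorem 1, the following hold almost surely.*

*(i) The bracket increases to the mutual information $I(P;M)$ of the pretrained model. Hence $\sum_{k<n}\Delta_k\phi(m_k)$ stays bounded if $I(P;M)<\infty$, and tends to infinity otherwise.*

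*(ii) For every $n$,*
$$
\Big|\sum_{k<n}\Delta_k\big(1-\phi(m_k)\big)-\big[H_{\sigma_n}-H_{\sigma_0}\big]\Big|\le\Xi+2C_0.
$$

*(iii) If the private noise has information dimension $d$, then*
$$
\lim_{n\to\infty}\frac{\sum_{k<n}\Delta_k\,\phi(m_k)}{\sum_{k<n}\Delta_k}=1-d.
$$
*In particular, the only possible limit of $m_n$ is $p^*(1-d)$, and convergence to the Nash price requires $d=1$.*

The reasoning is as follows. Each bit of price precision is obtained by resolving either private or shared variation. Private variation moves one seller at a time, so it reveals the gain from undercutting. Shared variation moves all sellers, so it reveals the gain from a joint price increase. Conduct is the share of the precision that comes from the shared source.

Part (ii) limits what sampling temperature can achieve. If each mode offers $k$ candidates, then $H_\sigma\le\log k$ whatever their weights. The model can supply at most about $\log k$ units of competition over its whole life.

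**Remark 1 (Price Ticks).** If posted prices are rounded to a tick $\varepsilon$, Theorem 1 still holds with the supremum restricted to $\sigma_n\ge\varepsilon$, with a constant independent of $\varepsilon$. The balance thus applies throughout the period in which the model's price dispersion exceeds one tick.

### 4.2. Long-Run Regime

We return to the general rewards (4). In four classes of architectures, fidelity has a limit that does not depend on the shape of the propensity.

**Proposition 1 (Limiting Fidelity).** *In each case below and for every $K$, $\kappa(\pi)\to\kappa_\infty$ as $\sigma\to0$, uniformly over $(K,\sigma)$-regular propensities.*

*(i) (Separated menus) For some $\delta>0$, the prices that any one mode can produce are at least $\delta$ apart. Then $\kappa_\infty=1$.*

*(ii) (Continuous architecture) The map $p\mapsto A(\cdot\mid p)$ is continuous in total variation. Then $\kappa_\infty=0$.*

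*(iii) (Mixed noise) The architecture is translation invariant, and each $G_z$ is the sum of a discrete and an absolutely continuous measure. Then $\kappa_\infty=\mathbb P(\xi\text{ is an atom of }G_Z)$.*

*(iv) (Digit-by-digit generation) The architecture is translation invariant, with $Z=(S,Z_1,Z_2,\dots)$ and*
$$
\xi=S\sum_{j\ge1}2^{-j}B_j.
$$
*The intended digits $Z_j$ are i.i.d. bits. Each output bit $B_j$ independently equals $Z_j$ with probability $\rho\in[1/2,1]$. The unit $S$ is independent of the digits, with $\log_2S$ uniform on $[0,1]$. Then $\kappa_\infty=1-H_2(\rho)$.*

*In cases (iii) and (iv), $d$ exists and $\kappa_\infty=1-d$.*

**Theorem 2 (Long-Run Price).** *Let the architecture belong to one of the classes in Proposition 1. Under the learning rule (2)–(4), for every $N\ge2$, every $b\ge1$ and every admissible initial propensity,*
$$
m_n\longrightarrow p^*(\kappa_\infty)\quad\text{almost surely},
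$$
*and the price distribution concentrates at this limit.*

The same limit binds other training procedures. Suppose a procedure tilts one of these models by rewards that depend on price alone. Suppose also that its propensities are $(K,\sigma_n)$-regular with $\sigma_n\to0$, and that it drives the measured marginal profit to zero. Lemmas 1 and 2 and Proposition 1 then give $\phi(m_n)\to\kappa_\infty$.

**Example 1 (Conduct Equals Channel Capacity).** Let $u=p_i(1-p_i+0.8\,\bar p_{-i})$, where $\bar p_{-i}$ is the rivals' average price. Clip prices to $[0,4]$ and take $\mathcal P=[0.5,3]$. Then $p^*(\kappa)=1/(1.2-0.8\kappa)$. Digit-by-digit generation has the following limits for every $N$.

| Per-digit fidelity $\rho$ | 0.50 | 0.75 | 0.85 | 0.95 | 1 |
|---|---|---|---|---|---|
| Conduct $1-H_2(\rho)$ | 0 | 0.189 | 0.390 | 0.714 | 1 |
| Long-run price | 0.833 | 0.953 | 1.126 | 1.590 | 2.500 |

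There is no interior threshold and no dependence on the initial price. ∎

Cao and Hu ask whether market fragmentation protects against supracompetitive pricing. Here it leaves conduct unchanged. A firm that owns $n$ of the $N$ products has conduct $(n-1)/(N-1)$. Conduct $\kappa_\infty>0$ thus corresponds to
$$
\frac{N}{1+\kappa_\infty(N-1)}\le\frac1{\kappa_\infty}
$$
equal owners. At $\rho=0.85$, any number of sellers price as if there were fewer than three.

### 4.3. Certification and Remedies

The limit depends on fine-scale structure that the pretrained model's recommendations need not reveal.

**Proposition 2 (No Safe Initial Fidelity).** *Fix a Gaussian initial propensity $\pi_0$ and a target $\kappa^*\in[0,1]$. Each of the following properties is attained by some translation-invariant architecture whose long-run price is $p^*(\kappa^*)$.*

*(i) For any given $J\ge2$ and $\varepsilon>0$, the law of $J$ recommendations from a common mode is within $\varepsilon$ of $\pi_0^{\otimes J}$ in total variation.*

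*(ii) The initial fidelity equals any given number in $(0,1)$.*

Consider an auditor who sees at most $J$ recommendations and may choose adaptively which of them share a mode. The audit can be simulated from $J$ draws for each of $J$ modes. By part (i), there are two models, one headed for the Nash price and one for the monopoly price, whose probabilities of passing differ by at most $2J\varepsilon$.

The analysis also identifies remedies. The first is continuous noise inside the model. Replace $A(\cdot\mid p)$ by the average of $A(\cdot\mid p-y)$ over $y\in[-\varepsilon,\varepsilon]$. The new kernel is Lipschitz in total variation, so Theorem 2 gives the Nash price for every original architecture and every $\varepsilon>0$.

The second remedy changes only the estimator. In each round, the provider draws one extra price $P_0$ from the same mode and does not post it. It replaces $V_n'(P_i)$ in (3) by $V_n'(P_i)-V_n'(P_0)$.

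**Proposition 3 (Paired Sampling).** *Consider the quadratic benchmark with a translation-invariant architecture and the paired estimator. If $\sup_\sigma H_\sigma=\infty$, in particular if $d>0$, then $m_n\to p^N$ almost surely.*

In Example 1, paired sampling restores competition for every $\rho<1$.

## 5. Conclusion

When a shared model is retrained as a whole, the correlation between its recommendations is an outcome of learning. In the translation-invariant quadratic benchmark, an entropy balance governs the resulting conduct. Its long-run average is one minus the dimension of the private noise, whenever that dimension exists. For four classes of models, we also determine the limiting price under general concave rewards. The results favor oversight of how a model samples and learns over a one-time measurement of its correlation.

Several restrictions deserve further study. First, strongly concave rewards make the price distribution concentrate. We do not cover nonparametric rewards or a permanent KL penalty toward the pretrained model, and the exact step (2) idealizes neural-network training. Second, for general singular noise we determine only the average of conduct on a logarithmic precision scale, and prices need not be shown to converge for that result to hold. Third, our sellers are symmetric, use one provider and submit no histories. Relaxing these assumptions would make conduct a matrix, and it would be valuable to know what form the balance then takes.

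---

## Online Appendix: Proofs

For a $(K,\sigma)$-regular propensity, put $X_i=(P_i-m)/\sigma$. Its density $w=e^{-v}$ satisfies $v'(0)=0$ and $1/K\le v''\le K$. Hence
$$
c_Ke^{-Kx^2/2}\le w(x)\le C_Ke^{-x^2/(2K)},\qquad |v'(x)|\le K|x|. \tag{A.1}
$$
Every moment of $X_i$ and $v'(X_i)$ is thus bounded in terms of $K$, and so is $\kappa$. Integration by parts and (1) give
$$
\mathbb E\,v'(X_1)=0,\qquad \mathbb E[v'(X_1)X_1]=1,\qquad \mathbb E[v'(X_1)X_j]=\kappa\quad(j\ne1). \tag{A.2}
$$

### Proof of Lemma 1

Let $D=\mathbb E_{\nu_n}e^{\gamma_nr_n(P)}$ and $\nu^*=e^{\gamma_nr_n(p)}\nu_n/D$. The objective in (2) equals $\gamma_n^{-1}[\log D-\mathrm{KL}(\nu\|\nu^*)]$, so its unique maximizer is $\nu^*$. The density $d\nu^*/d\nu_n$ depends only on $p$. It therefore leaves the law of $M$ given $P$ unchanged. ∎

### Proof of Lemma 2

Since $u$ is bounded and is $C^2$ near a compact segment,
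$$
\big|u(m\mathbf 1+y)-u(m\mathbf 1)-\nabla u(m\mathbf 1)\cdot y\big|\le C\|y\|^2\qquad(m\in\mathcal P,\ y\in\mathbb R^N). \tag{A.3}
$$
Put $y=\sigma(X_1,\dots,X_N)$, multiply by $V'(P_1)=v'(X_1)/\sigma$, and take expectations. By (A.2), the constant term vanishes and the linear term is $\alpha(m)+\kappa\beta(m)$. By (A.1) and Hölder's inequality, the remainder is $O(\sigma)$. Finally, $\alpha=-\beta\phi$. ∎

### Proof of Lemma 3

*Part (i).* Take $m=0$, and let $s=\log\sigma$ and $x=(\ell+y)/\sigma$. For a function $g$, write
$$
F[g](\ell,z)=\int g(x)\,\sigma^{-1}w(x)\,G_z(dy).
$$
Then $f=F[1]$ is the density of $L$ given $Z$, and $F[g]/f=\mathbb E[g(X)\mid M]$.

Because $\xi$ is bounded, (A.1) shows that $F[g]$ has Gaussian decay in $\ell$ for polynomially bounded $g$. It also shows that $F[g]/f$ and $\log f$ grow at most polynomially. These bounds are uniform in $z$ and locally uniform in $s$. They justify the differentiations and the integration by parts below.

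Direct differentiation gives $\partial_sf=-\sigma\partial_\ell F[x]$ and $\sigma\partial_\ell f=-F[v']$. Therefore
$$
\frac{dh}{ds}=-\mathbb E_Z\!\int(1+\log f)\,\partial_sf\,d\ell=\mathbb E_Z\!\int\frac{F[x]\,F[v']}{f}\,d\ell=\mathbb E\big[\mathbb E[X\mid M]\;\mathbb E[v'(X)\mid M]\big].
$$
By conditional independence of the sellers' draws, this is $\kappa$.

*Part (ii).* Now $v'(x)=x$. Let $\mu_j=\mathbb E[X^j\mid M]$. Then $\kappa=\mathbb E\mu_1^2\in[0,1]$. Since $\partial_sF[x^j]=F[x^{j+2}]-(j+1)F[x^j]$, differentiating $\kappa=\mathbb E_Z\int F[x]^2/f\,d\ell$ gives
$$
\frac{d\kappa}{ds}=\mathbb E\big[2\mu_1\mu_3-3\mu_1^2-\mu_1^2\mu_2\big].
$$
Both $|\mu_1\mu_3|$ and $\mu_1^2\mu_2$ are at most $\mu_4$, whose mean is 3. Hence $|d\kappa/ds|\le12$.

For the last claim, put $Y=\xi/\sigma-X$ and $Q=\lfloor\xi/\sigma\rfloor$. Writing $I(Q;Y\mid Z)$ in two ways yields
$$
h(\sigma)-\log\sigma=h(Y\mid Z)=H_\sigma-H(Q\mid Y,Z)+h(Y\mid Q,Z).
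$$
The last term is at least $h(X)$. It is at most $h(Y-Q)$, which is bounded because $\operatorname{Var}(Y-Q)\le5/4$. The term $H(Q\mid Y,Z)$ is nonnegative and at most the entropy of the integer $Q-\lfloor Y\rfloor$. That entropy is bounded because $|Q-\lfloor Y\rfloor|\le|X|+1$. ∎

### A recursion for the peak

Write $\kappa_n=\kappa(\pi_n)$. Let $\tilde m_{n+1}$ be the new peak before truncation, and let $q_n=\tilde m_{n+1}-m_{n+1}$. Since $V_{n+1}''=V_n''+\gamma_n\psi_n''$, the number
$$
\eta_n=\gamma_n/V_{n+1}''(m_n)
$$
is known before batch $n$ is drawn.

**Lemma A.1.** *We have $\eta_n\to0$ and $\sum\eta_n=\infty$. For every $f:\mathcal P\to\mathbb R$ with Lipschitz derivative,*
$$
f(m_{n+1})-f(m_n)=\eta_nf'(m_n)\,\beta(m_n)\big(\kappa_n-\phi(m_n)\big)-f'(m_{n+1})\,q_n+\varepsilon_n. \tag{A.4}
$$
*Here $\sum\varepsilon_n$ converges almost surely, and $\mathbb E\sup_n|\sum_{k<n}\varepsilon_k|\le C_f$. The constant depends on $f$, the market, the step sizes and the derivative bounds on $V_0$ and $\psi_n$, and on nothing else.*

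*Proof. Step 1: Scales.* Let $\tau_n=1+\sum_{k<n}\gamma_k$. For a fixed $K$,
$$
\tau_n/K\le V_n''\le K\tau_n,\qquad |V_n'''|\le K\tau_n.
$$
Thus $\pi_n$ is $(K,\tau_n^{-1/2})$-regular, and $\eta_n$ is within a factor $K$ of $\gamma_n/\tau_{n+1}$. This gives $\eta_n\to0$. It also gives $\sum\eta_n=\infty$, because $\prod_{k<n}(1-\gamma_k/\tau_{k+1})=1/\tau_n\to0$. Moreover,
$$
\sum_n\eta_n^2\tau_n\le K^2\sum_n\gamma_n^2,\qquad \sum_n\eta_n\tau_n^{-1/2}\le2K\sum_n\big(\tau_n^{-1/2}-\tau_{n+1}^{-1/2}\big)=2K. \tag{A.5}
$$

*Step 2: One update.* The untruncated peak solves $\int_{m_n}^{\tilde m_{n+1}}V_{n+1}''=\gamma_n\hat g_n$. The bounds of Step 1 imply
$$
|\tilde m_{n+1}-m_n|\le K^2\eta_n|\hat g_n|,\qquad \tilde m_{n+1}-m_n=\eta_n\hat g_n+O(\eta_n^2\hat g_n^2).
$$
Both $|q_n|$ and $|m_{n+1}-m_n|$ are at most $|\tilde m_{n+1}-m_n|$. Since $f'$ is Lipschitz,
$$
f(m_{n+1})-f(m_n)=\eta_nf'(m_n)\hat g_n-f'(m_{n+1})q_n+O(\eta_n^2\hat g_n^2).
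$$

*Step 3: Errors.* Bounded profits, (A.1) and Jensen's inequality show that $\hat g_n$ has conditional second moment at most $C\tau_n$, for every $b$. Lemma 2 gives its conditional mean up to $O(\tau_n^{-1/2})$. So $\varepsilon_n$ is the sum of three terms:

- a bias of size $O(\eta_n\tau_n^{-1/2})$;
- a remainder of size $O(\eta_n^2\hat g_n^2)$;
- a martingale difference with conditional variance $O(\eta_n^2\tau_n)$.

By (A.5), the first two series converge absolutely, with bounded expected absolute sums. The third forms an $L^2$-bounded martingale. Martingale convergence and Doob's inequality complete the proof. ∎

### Proof of Theorem 1

*Step 1: Truncation has a bounded total effect.* Let $f'$ be piecewise linear, with value $-1$ at $\underline p$, value $0$ on $[p^N,p^M]$, and value $1$ at $\overline p$. By Lemma 3, $\kappa_n\in[0,1]$, so $f'(m_n)(\kappa_n-\phi(m_n))\le0$. Also $f'(m_{n+1})q_n=|q_n|$. Summing (A.4) gives $\mathbb E\sum_n|q_n|\le C$.

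*Step 2: Conduct tracks fidelity.* Now take $f'=1/\beta$, which is Lipschitz on $\mathcal P$. Summing (A.4) and using Step 1,
$$
\mathbb E\sup_n\Big|\sum_{k<n}\eta_k\big(\kappa_k-\phi(m_k)\big)\Big|\le C. \tag{A.6}
$$

*Step 3: Change of weights.* In the benchmark, $\lambda\eta_k=\lambda\gamma_k\sigma_{k+1}^2=1-e^{-2\Delta_k}$. Hence $|\Delta_k-\lambda\eta_k/2|\le\Delta_k^2$. Since $\Delta_k\le\lambda\sigma_0^2\gamma_k/2$, we have $\sum\Delta_k^2\le C$. Both $\kappa_k$ and $\phi$ are bounded, so (A.6) holds with $\Delta_k$ in place of $\eta_k$.

*Step 4: Fidelity integrates to entropy.* By Lemma 3,
$$
\big|h(\sigma_k)-h(\sigma_{k+1})-\Delta_k\kappa_k\big|\le6\Delta_k^2. \tag{A.7}
$$
Summing over $k<n$ and combining with Step 3 proves the theorem. No constant used here depends on the architecture, $b$ or $m_0$. ∎

### Proof of Corollary 1

*Part (i).* The bracket is nondecreasing because $\kappa\ge0$. For $\sigma<\sigma_0$, write the pretrained price as $P=P^\sigma+\sigma X$, where $P^\sigma\sim\mathcal N(m_0,\sigma_0^2-\sigma^2)$, $X$ and $(Z,\xi)$ are independent. Then
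$$
I(P^\sigma;M)=h(L\mid Z)-h(L\mid Z,P^\sigma)=h(\sigma_0)-h(\sigma).
$$
By data processing, this is at most $I(P;M)$. As $\sigma\to0$, the pair $(P^\sigma,M)$ converges weakly to $(P,M)$. Mutual information is lower semicontinuous under weak convergence, so the limit is $I(P;M)$. The rest follows because $\Xi<\infty$ almost surely.

*Parts (ii) and (iii).* Subtract the balance from the identity $\sum_{k<n}\Delta_k=\log(\sigma_0/\sigma_n)$, and apply the last bound of Lemma 3 at $\sigma_0$ and at $\sigma_n$. This gives (ii). Dividing by $\log(\sigma_0/\sigma_n)\to\infty$ gives (iii). ∎

### Proof of Remark 1

We may assume $\varepsilon\le\sigma_0$. Rounding adds $O(\varepsilon)$ to the right side of (A.3), and hence $O(\varepsilon/\sigma_k)$ to the bias of $\hat g_k$. Since $\lambda\eta_k/\sigma_k\le2(\sigma_{k+1}^{-1}-\sigma_k^{-1})$, we have
$$
\sum_{k<n}\eta_k\,\varepsilon/\sigma_k\le\frac{2\varepsilon}{\lambda\sigma_n}\le\frac2\lambda\qquad\text{whenever }\sigma_n\ge\varepsilon.
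$$
The proofs of Lemma A.1 and Theorem 1 then apply on this range of $n$. ∎

### Proof of Proposition 1

It suffices to consider an arbitrary sequence of $(K,\sigma)$-regular propensities with $\sigma\to0$. The shape $w$ and the peak $m$ may vary along the sequence.

*Case (i).* All propensities are positive, so changing the propensity does not change a mode's menu. Two prices on one menu that are both strictly within $\delta/2$ of $m$ coincide. Thus
$$
\mathbb P(X_1\ne X_2)\le2\,\mathbb P\big(|X|\ge\delta/(2\sigma)\big)\to0.
$$
By (A.2) and the Cauchy–Schwarz inequality, $1-\kappa=\mathbb E[v'(X_1)(X_1-X_2)]\to0$.

*Case (ii).* Let $\mu(M)=\mathbb E[X\mid M]$, so that $\kappa=\mathbb E[v'(X)\mu(M)]$. Let $\mu^T$ be $\mu$ clipped to $[-T,T]$. Since $|\mu-\mu^T|\le\mu^2/T$, replacing $\mu$ by $\mu^T$ changes $\kappa$ by at most $C/T$. Because $\mathbb E\,v'(X)=0$,
$$
\big|\mathbb E[v'(X)\mu^T(M)]\big|\le2T\;\mathbb E\Big[|v'(X)|\;\big\|A(\cdot\mid m+\sigma X)-A(\cdot\mid m)\big\|_{TV}\Big].
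$$
The right side tends to zero, by (A.1) and uniform continuity on a compact neighborhood of $\mathcal P$. Now let $T\to\infty$.

*Case (iii).* Let $\xi$ be seller 1's offset. Then $\kappa=\mathbb E[v'(X_1)Y]$, where $Y=\mathbb E[X_2\mid Z,\xi,X_1]$. At $(Z,\xi,X_1)=(z,y,x)$,
$$
Y=\frac{\int x'\,w(x')\,G_z(dy')}{\int w(x')\,G_z(dy')},\qquad x'=x+\frac{y'-y}{\sigma}.
$$
Fix $x$. By (A.1), both integrands are bounded in absolute value by $\Psi((y'-y)/\sigma)$, where $\Psi(t)=C_xe^{-t^2/(8K)}$. Also, $w(x)$ is bounded away from zero along the sequence.

Suppose $y$ is an atom of $G_z$. The contribution of $y'\ne y$ vanishes by dominated convergence, so $Y\to x$.

Next, let $g_z$ be the density of the continuous part of $G_z$. By the Lebesgue differentiation theorem for measures (Rudin 1987, Ch. 7), for almost every $y$ under that part, $g_z(y)>0$ and the measure $\omega=|G_z-g_z(y)\,\mathrm{Leb}|$ satisfies $\omega([y-r,y+r])=o(r)$. The ratio $\omega([y-r,y+r])/r$ is also bounded over $r>0$. Hence
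$$
\frac1\sigma\int\Psi\Big(\frac{y'-y}\sigma\Big)\,\omega(dy')=\int_0^\infty|\Psi'(t)|\,\frac{\omega([y-\sigma t,\,y+\sigma t])}{\sigma}\,dt\to0.
$$
The numerator of $Y$ is therefore $\sigma(g_z(y)\,\mathbb EX+o(1))$, and its denominator is $\sigma(g_z(y)+o(1))$. So $Y-\mathbb EX\to0$.

Let $Y^\circ$ equal $X_1$ when $\xi$ is an atom of $G_Z$, and $\mathbb EX$ otherwise. We have shown that $Y-Y^\circ\to0$ for every $x$ and almost every $(z,y)$. The densities $w$ have a common integrable bound, so the convergence holds in probability. The variables $v'(X_1)(Y-Y^\circ)$ are bounded in $L^2$, so their means tend to zero. Finally, $X_1$ is independent of $(Z,\xi)$, and (A.2) gives
$$
\mathbb E[v'(X_1)Y^\circ]=\mathbb P(\xi\text{ is an atom of }G_Z).
$$

*Case (iv).* Let $\xi^\circ=\sum_j2^{-j}B_j$. Let $h^\circ$ and $\kappa^\circ$ refer to this noise, with the current shape $w$. Conditioning on $S$ rescales $\sigma$ to $\sigma/S$. By Lemma 3(i),
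$$
\kappa(\sigma)=\int_0^1\kappa^\circ(\sigma2^{-t})\,dt=\frac{h^\circ(\sigma)-h^\circ(\sigma/2)}{\log2}.
$$
Put $L'=\sigma X/2-\xi^\circ$. Then $2L'+B_1=\sigma X-\sum_j2^{-j}B_{j+1}$. The pairs $(Z_j,B_j)$ are i.i.d., so $h(L'\mid B_1,Z)=h^\circ(\sigma)-\log2$. It follows that
$$
h^\circ(\sigma/2)=h^\circ(\sigma)-\log2+I(B_1;L'\mid Z).
$$
Since $H(B_1\mid Z)=H_2(\rho)\log2$, we obtain
$$
\kappa(\sigma)=1-H_2(\rho)+\frac{H(B_1\mid L',Z)}{\log2}.
$$
If $\rho=1$, the last term is zero. If $\rho<1$, then $\mathbb P(\xi^\circ=1/2)=0$. The guess $\mathbf 1\{-L'>1/2\}$ for $B_1$ can be wrong only if $|\xi^\circ-1/2|\le\sigma|X|/2$. By (A.1), this event has vanishing probability. Fano's inequality then gives $H(B_1\mid L',Z)\to0$.

*The dimension.* In cases (iii) and (iv), take $X$ standard normal. Lemma 3(i) gives $h(\sigma)/\log\sigma\to\kappa_\infty$. Lemma 3(ii) then gives $d=1-\kappa_\infty$. ∎

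### Proof of Theorem 2

The propensity $\pi_n$ is $(K,\tau_n^{-1/2})$-regular. It therefore concentrates around $m_n$, and $\kappa_n\to\kappa_\infty$ by Proposition 1.

Apply (A.4) with $f(m)=(m-p^*(\kappa_\infty))^2/2$, on the event that $\sum\varepsilon_n$ converges. Since $p^*(\kappa_\infty)\in\mathcal P$, we have $f'(m_{n+1})q_n\ge0$. Fix $\delta>0$. Because $\phi$ is continuous and strictly increasing, there is $c_\delta>0$ such that, for all large $n$,
$$
f(m_n)\ge\delta\quad\Longrightarrow\quad f(m_{n+1})\le f(m_n)-c_\delta\eta_n+\varepsilon_n.
$$
As $\sum\eta_n=\infty$ and $f\ge0$, we must have $f(m_n)<\delta$ infinitely often.

For large $n$, let $k\le n$ be the last index with $f(m_k)<\delta$. Summing (A.4) from $k$ to $n-1$ gives
$$
f(m_n)\le\delta+C\eta_k+\Big|\sum_{j=k}^{n-1}\varepsilon_j\Big|.
$$
Since $k\to\infty$ with $n$, $\limsup f(m_n)\le\delta$. Letting $\delta\to0$ completes the proof. ∎

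### Proof of Proposition 2

*Step 1: A continuous model that looks independent.* Let $\xi$ be uniform on $[-R,R]$. Given $L$, recommendations are i.i.d. from $\pi_0$ conditioned on $[L-R,L+R]$. Let $P'\sim\pi_0$ be independent of everything else. The law of $J$ recommendations differs from $\pi_0^{\otimes J}$ in total variation by at most
$$
J\,\mathbb P(|P'-L|>R)=J\,\mathbb P(|P'-P+\xi|>R)\le\frac{J\,\mathbb E|P'-P|}{2R}.
$$
Fix $R$ so that this is below $\varepsilon/2$. For later use, the anchor and the $J$ offsets have joint density
$$
D(\ell,y)=f(\ell)^{1-J}\prod_{j\le J}\frac{\pi_0(\ell+y_j)}{2R}\quad\text{on }\mathbb R\times[-R,R]^J,\qquad f(\ell)=\mathbb E\,\pi_0(\ell+\xi).
$$

*Step 2: A discrete model close to it.* Let $Z=(U_1,\dots,U_k)$ be i.i.d. uniform on $[-R,R]$, and let $G_Z$ be their empirical measure. On the event that the $J$ draws use distinct indices, the anchor and offsets have sub-density
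$$
D_k(\ell,y)=\frac{k!}{(k-J)!\,k^J}\;\mathbb E\big[f_k^{1-J}\big]\prod_{j\le J}\frac{\pi_0(\ell+y_j)}{2R},
$$
where
$$
f_k=\frac1k\Big[\sum_{j\le J}\pi_0(\ell+y_j)+\sum_{i=J+1}^k\pi_0(\ell+U_i)\Big].
$$
By the strong law, $f_k\to f(\ell)$ almost surely. Fatou's lemma gives $\liminf D_k\ge D$. Dominated convergence then gives $\int(D-D_k)_+\to0$, and this integral bounds the total variation distance between the two laws. Fix $k$ so that it is below $\varepsilon/2$.

*Step 3: Mixing.* Add to $Z$ a coin that selects the discrete model with probability $\kappa^*$ and the continuous model otherwise. The law of the recommendations is the corresponding mixture, so it is within $\varepsilon$ of $\pi_0^{\otimes J}$. By Proposition 1(iii) and Theorem 2, the long-run price is $p^*(\kappa^*)$. This proves (i).

*Step 4: Any initial fidelity.* Take $J=2$. The marginals are Gaussian, so a coupling and the Cauchy–Schwarz inequality bound the initial fidelity by $C\sqrt\varepsilon$. Choose $\varepsilon$ so that this is below the prescribed value.

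Now replace $\xi$ by $t\xi$ for $t\in(0,1]$. This leaves $\kappa_\infty$ unchanged. The initial fidelity becomes $\kappa(\sigma_0/t)$, which is continuous in $t$ by Lemma 3. It tends to 1 as $t\to0$, because
$$
1-\kappa=\tfrac12\,\mathbb E(X_1-X_2)^2\le2t^2R^2/\sigma_0^2.
$$
The intermediate value theorem proves (ii). ∎

### Proof of Proposition 3

Let $X_0=(P_0-m_n)/\sigma_n$. Then $\mathbb E[(X_1-X_0)X_1]=1-\kappa_n$, and $\mathbb E[(X_1-X_0)X_j]=0$ for $j\ge2$. By (A.3), the paired estimator has conditional mean
$$
(1-\kappa_n)\,\alpha(m_n)+O(\sigma_n)=-(1-\kappa_n)\,\beta(m_n)\,\phi(m_n)+O(\sigma_n).
$$
Its conditional second moment is still $O(\tau_n)$. Lemma A.1 therefore holds with $\kappa_n-\phi(m_n)$ replaced by $-(1-\kappa_n)\phi(m_n)$. The proof of Theorem 2 then gives $m_n\to p^N$, provided that the nonnegative weights $\eta_n(1-\kappa_n)$ have an infinite sum.

By (A.7) and Step 3 of the proof of Theorem 1,
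$$
\frac\lambda2\sum_{k<n}\eta_k(1-\kappa_k)=\big[h(\sigma_n)-\log\sigma_n\big]-\big[h(\sigma_0)-\log\sigma_0\big]+O(1).
$$
By Lemma 3, $h(\sigma)-\log\sigma$ is nonincreasing in $\sigma$ and lies within $C_0$ of $H_\sigma$. It thus tends to infinity as $\sigma\to0$ whenever $\sup_\sigma H_\sigma=\infty$. ∎
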